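\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pa}{\partial^{[\alpha]}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Optimal deviations of recursive estimators\\[0.15cm]
of a multivariate density and its derivatives:\\[0.15cm]
the exact price of memory}
\vspace{0.8cm}

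{\bf Abstract:}\ \parbox[t]{11.5cm}{\small
We determine how accurately a density, or one of its partial derivatives, can be estimated by an arbitrary recursion that keeps a prescribed number of bits and must perform well at every large sample size. For uniform deviations, we obtain the minimax moderate deviations rate and the exact sup-norm constant as functions of the memory. This constant decreases continuously from infinity towards the constant of Korostelev and Nussbaum, and never reaches it. For pointwise deviations at slowly varying speeds, the minimax rate is a step function of the memory with infinitely many steps. In both cases recursive kernel sums, stored as modular counters, are asymptotically optimal.}
\end{center}

\noindent{\bf Key words and phrases:}\\
Recursive estimation of a density and its derivatives; Moderate deviations; Exact minimax constants; Limited memory

\section{Introduction}
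Let $X_1,X_2,\ldots$ be independent observations with density $f$ on $\R^d$. The estimator of Wolverton and Wagner (1969),
\[
f_n(x)=\Big(1-\frac1n\Big)f_{n-1}(x)+\frac1{nh_n^d}K\Big(\frac{x-X_n}{h_n}\Big),
\]
is available at every time $n$ and spares the storage of the sample. Mokkadem, Pelletier and Thiam (2006) proved pointwise and uniform large and moderate deviations principles for $f_n$ and its derivatives. Their rate functions differ from those of the non-recursive kernel estimator. Other comparisons of this kind are due to Hall and Patil (1994), Mokkadem, Pelletier and Slaoui (2009), and Yang and Yao (2023). They all concern particular families of estimators, and leave open the underlying question: how well can \emph{any} recursion do with a given memory?\\

Without a memory constraint, exact minimax constants are known for the sup-norm (Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999)) and for a large deviations criterion (Korostelev (1996)). Zhu and Lafferty (2018) found an exact constant when only the final estimate is compressed. Quan and Lin (2022) related the order of the working memory to the convergence rate in regression. In parametric models, Braverman, Garg and Woodruff (2020) showed that approximating a sum of $n$ coin flips takes order $\log n$ bits, and Wu, Wang and Deng (2026) obtained the minimax risk for a Gaussian mean up to constant factors. To our knowledge, no exact nonparametric constant has been obtained under a bound on the number of working bits.\\

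Let us fix the model. A \emph{machine with $(W_n)$ states} is a sequence $S_n\in\{1,\ldots,W_n\}$, where $S_0$ is fixed and $S_n$ is a measurable function of $n$, $S_{n-1}$, $X_n$ and a fresh independent random variable. It keeps $\log_2W_n$ bits. A \emph{recursive estimator} $T_n$ is a function of $n$ and $S_n$. The target is the partial derivative $\pa f$ on a set $U$, where $[\alpha]\in\mathbb N^d$; the case $|\alpha|=0$ is the density itself. For a class $\F$ of smoothness $q$, a bandwidth $(h_n)$ and $\delta>0$, set
\[
v_n=h_n^{-(q-|\alpha|)},\qquad \lambda_n=nh_n^{d+2q},\qquad
p_n=\sup_{f\in\F}\PP_f\Big[\sup_{x\in U}v_n\big|T_n(x)-\pa f(x)\big|\ge\delta\Big].
\]
Here $(h_n)$ only fixes the scale of the deviations. The \emph{optimal rate} is
\[
\mathcal E_U(W)=\sup\ \liminf_{n\to\infty}\ -\lambda_n^{-1}\log p_n,
\]
the supremum being over all recursive estimators with $(W_n)$ states.\\

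The first question is when this rate is positive. At a single point, we show that the critical number of states has exact order $nh_n^{d+|\alpha|}$. This is the number of states needed to hold one kernel sum to the precision of one observation.\\

The second question is the value of the pointwise rate. When $(\lambda_n)$ varies slowly and $W_n=n^{\gamma+o(1)}$, it is a step function of $\gamma$, with a jump at each of the points $((m+1)q-|\alpha|)/(d+2q)$, $m\ge1$. We identify the height of every step. In particular, no recursion with $O(\log n)$ bits is efficient, although a single real number is estimated.\\

Finally, our main results concern sets $U$ of positive volume. The relevant memory is then of order $h_n^{-d}\log n$ bits. We determine the optimal rate on this scale, and the exact sup-norm constant at the minimax convergence rate $(\log n/n)^{(q-|\alpha|)/(d+2q)}$.

\section{Assumptions and Results}
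\subsection{The rate functions}
For a function $g$ of class $C^{q-1}$, let $|g|_q$ be the Lipschitz constant of its $(q-1)$-th differential, that is, the essential supremum of the operator norm $\|\nabla^qg\|$. The first two assumptions below hold throughout.
\begin{description}
\item (H1) $q>|\alpha|$ is an integer, $L,M>0$, and $B$ is a closed ball with $M\vol(B)<1$. The class $\F$ consists of the densities whose restriction to $B$ satisfies $f\le M$ and $|f|_q\le L$. The set $U$ is compact and lies in the interior of $B$.
\item (H2) $h_n=h(n)$, where $h$ varies regularly with exponent $-a$, $0<a\le1/(d+2q)$.
\item (H3) $\lim_{n\to\infty}\lambda_n/\log n=\infty$.
\end{description}

\paragraph{Remark}
The speed $\sum_{i\le n}h_i^{d+2|\alpha|}/v_n^2$ of Mokkadem, Pelletier and Thiam (2006) is equivalent to a multiple of $\lambda_n$, and (H3) corresponds to their assumption (H10). They make the bias negligible, whereas our choice of $v_n$ balances it with the random error.\\

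Let $\G$ be the set of compactly supported $g$ with $|g|_q\le L$ and $\pa g(0)\ge\delta$. Let $D_sg=s^{-ad/2}g(s^{-a}\,\cdot)$, $s>0$; these maps form a unitary group on $L^2(\R^d)$. For a set $\A$ of self-adjoint operators, define
\[
Q(A,g)=\int_0^1\ip{AD_sg}{D_sg}\,ds,\qquad J(\A)=\frac1{2M}\,\sup_{A\in\A}\,\inf_{g\in\G}Q(A,g).
\]
With $\hat g(\xi)=\int e^{-2\pi i\ip{\xi}{z}}g(z)dz$, we use the three sets
\begin{gather*}
\A_\infty=\{A:\ 0\le A\le I\},\qquad \A_m=\{A\in\A_\infty:\ \tr A\le m\},\\
\bar\A_\mu=\Big\{A:\ \widehat{Ag}=w\hat g\ \text{ for an even $w$ with }0\le w\le1,\ \int w\le\mu\Big\},
\end{gather*}
and we write $J_\infty$, $J_m$ and $\bar J_\mu$ for the corresponding values of $J$. Note that $J_\infty=\inf_{\G}\|g\|_2^2/(2M)$ is the classical optimal recovery constant.

\begin{prop}\label{rate}
\begin{description}
\item (i) $J_\infty$, $J_m$ and $\bar J_\mu$ are continuous in $(L,\delta,\mu)$. As functions of $\delta$, they are increasing bijections of $]0,\infty[$.
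\item (ii) $0<J_1<J_2<\cdots$ and $\lim_{m\to\infty}J_m=J_\infty$.
\item (iii) $\mu\mapsto\bar J_\mu$ is a concave increasing bijection from $]0,\infty[$ onto $]0,J_\infty[$.
\end{description}
\end{prop}

\subsection{Optimal pointwise deviations}
\begin{theo}\label{first}\textbf{(Memory needed for a positive rate)}\\
Let (H3) hold and $U=\{x\}$. If $W_n=o(nh_n^{d+|\alpha|})$, then $\mathcal E_U(W)=0$. There is a constant $C$ such that $\mathcal E_U(W)>0$ whenever $W_n\ge Cnh_n^{d+|\alpha|}$.
\end{theo}

\begin{theo}\label{point}\textbf{(Optimal pointwise rate)}\\
Let (H3) hold, let $U=\{x\}$, and let $m\ge1$ be an integer.
\begin{enumerate}
\item If $W_n=o\big(v_nh_n^{-(m+1)q}\big)$, then $\mathcal E_U(W)\le J_m$.
\item If $v_n\lambda_n^mh_n^{-mq}=o(W_n)$, then $\mathcal E_U(W)\ge J_m$.
\item $\mathcal E_U(W)<J_\infty$ if $\log W_n=O(\log n)$, and $\mathcal E_U(W)=J_\infty$ if $\log W_n/\log n\to\infty$.
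\end{enumerate}
\end{theo}
When $a=1/(d+2q)$ we have $\lambda_n=n^{o(1)}$, so the two bounds meet.

\begin{cor}\label{stair}
Let (H3) hold, $U=\{x\}$, $a=1/(d+2q)$ and $\log W_n/\log n\to\gamma$. Set $\gamma_m=((m+1)q-|\alpha|)/(d+2q)$. Then $\mathcal E_U(W)=0$ if $\gamma<\gamma_1$, and $\mathcal E_U(W)=J_m$ if $\gamma_m<\gamma<\gamma_{m+1}$.
\end{cor}

\paragraph{Remark}
Take $d=q=1$, $|\alpha|=0$, $a=1/3$ and $L=\delta=1$, so that $2MJ_\infty=2/3$. Let $A$ be the projection on $z\mapsto(1-4|z|/3)_+$. Since $g(z)\ge1-|z|$ on $\G$,
\[
Q(A,g)\ge\frac98\int_0^1s^{-1/3}\Big(1-\frac{s^{-1/3}}4\Big)_+^2ds=\frac{27}{128}\Big(\frac32+\log4\Big)>0.91\cdot\frac23 .
\]
Thus, at $\frac23\log_2n$ bits, the rate jumps from $0$ to more than $91\%$ of $J_\infty$.

\subsection{Optimal uniform deviations and the exact sup-norm constant}
For uniform deviations we make the following assumption.
\begin{description}
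\item (H4) $a=1/(d+2q)$, $\vol(U)>0$, $\vol(\partial U)=0$ and, for some $\mu\in\,]0,\infty[$,
\[
\log W_n\sim\mu\,\vol(U)\,h_n^{-d}\log(h_n^{-q}).
\]
\end{description}

\begin{theo}\label{unif}\textbf{(Optimal uniform rate)}\\
Under (H3) and (H4), $\mathcal E_U(W)=\bar J_\mu$.
\end{theo}

\begin{theo}\label{const}\textbf{(Exact sup-norm constant)}\\
Let $h_n=(\log n/n)^{1/(d+2q)}$ and let (H4) hold. Let $\delta^*(\mu)$ be the unique $\delta$ for which
\[
\bar J_\mu=\frac d{d+2q}.
\]
If $\delta>\delta^*(\mu)$, some recursive estimator with $(W_n)$ states satisfies
\[
\lim_{n\to\infty}\ \sup_{f\in\F}\PP_f\left[\Big(\frac n{\log n}\Big)^{\frac{q-|\alpha|}{d+2q}}\sup_{x\in U}\big|T_n(x)-\pa f(x)\big|\ge\delta\right]=0 .
\]
If $\delta<\delta^*(\mu)$, none does.
\end{theo}

\paragraph{Comment}
By Proposition \ref{rate}, $\delta^*$ is continuous and strictly decreasing, and tends to infinity as $\mu\to0$. As $\mu\to\infty$ it tends to the root of $J_\infty=d/(d+2q)$. For $d=1$ and $|\alpha|=0$, this root is the constant of Korostelev and Nussbaum (1999), with $M$ as the maximum of the densities.

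The optimal estimators below depend on $L$, $M$ and $\delta$. We do not determine the pointwise rate at $\gamma=\gamma_m$ in general. When $a<1/(d+2q)$, the bounds of Theorem \ref{point} leave gaps, which we do not close.

\section{Proofs}
Set $\kappa=1-a(d+2q)\in[0,1[$. By (H2), $h_{\lfloor tn\rfloor}/h_n\to t^{-a}$ and $\lambda_{\lfloor tn\rfloor}/\lambda_n\to t^\kappa$, locally uniformly in $t>0$. The letters $c$ and $C$ denote positive constants unless otherwise defined. In the pointwise case we take $x=0$ and write $\theta(f)=\pa f(0)$. The theorems rest on three propositions, whose bounds on $p_n$ are meant for all large $n$.

\begin{prop}\label{lowp}\textbf{(Pointwise bounds for all recursions)}\\
Let (H3) hold, $U=\{0\}$ and $p_n\le e^{-E\lambda_n}$ with $E>0$. Then:
\begin{enumerate}
\item $W_n$ is not $o(nh_n^{d+|\alpha|})$;
\item $E\le J_\infty$, and $E\le J_m$ if $W_n=o(v_nh_n^{-(m+1)q})$.
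\end{enumerate}
\end{prop}

\begin{prop}\label{lowu}\textbf{(Uniform bound for all recursions)}\\
Let (H4) hold and $\lambda_n\to\infty$. If $p_n\to0$ and $h_n^dp_n\le e^{-E\lambda_n}$, then $E\le\bar J_\mu$.
\end{prop}

\begin{prop}\label{up}\textbf{(Optimal recursions)}
\begin{enumerate}
\item Let (H3) hold, $U=\{0\}$ and $0<J<J_m$. Some recursive estimator with $O(v_n\lambda_n^mh_n^{-mq})$ states satisfies $p_n\le e^{-J\lambda_n}$.
\item Let (H4) hold, $\lambda_n\to\infty$ and $0<J<\bar J_\mu$. Some recursive estimator with $(W_n)$ states satisfies $h_n^dp_n\le e^{-J\lambda_n}$.
\end{enumerate}
\end{prop}

Since $v_n\lambda_nh_n^{-q}=nh_n^{d+|\alpha|}$, Theorems \ref{first} and \ref{point} follow from Propositions \ref{rate}, \ref{lowp} and \ref{up}. Theorems \ref{unif} and \ref{const} follow from Propositions \ref{rate}, \ref{lowu} and \ref{up}, because $\lambda_n^{-1}\log h_n^{-d}$ tends to $0$ in the first case and to $d/(d+2q)$ in the second.\\

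Propositions \ref{lowp} and \ref{lowu} share two preliminary lemmas, for which we need some notation. Fix a unit cube $B'$ disjoint from $B$, a number $\iota\in\,]0,1[$, and an orthonormal family $e=(e_1,\ldots,e_k)$ of bounded, compactly supported functions. We identify its span with $\R^k$. For each $n$, write $h=h_n$ and cut the sample into consecutive blocks $\mathcal I_1,\mathcal I_2,\ldots$ of length $\ell\sim\iota h^{-d-2q}$, so that $n/\ell\sim\lambda_n/\iota$. Let $\mathcal S_b=\sigma(S_\ell,S_{2\ell},\ldots,S_{b\ell})$.

Let $y\in U$, and let $f$ be a density carried by $B\cup B'$, constant on $B'$, with $\sup_B|f-M|=o(1)$. Both may depend on $n$. They may also be drawn at random, the $o(1)$ being uniform; then $\PP$ and $\E$ include this draw, while $\PP_f$ and $\E_f$ do not. Set
\[
Z_b=\frac1{\sqrt{\ell Mh^d}}\,\E_f\Big[\sum_{i\in\mathcal I_b}\Big(e\Big(\frac{X_i-y}h\Big)-\E_f\,e\Big(\frac{X_i-y}h\Big)\Big)\,\Big|\,\mathcal S_b\Big],
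\]
and $\Gamma(t)=\E[Z_bZ_b^{\top}]$ for $(b-1)\ell<tn\le b\ell$. We view $\Gamma(t)$ as an operator on $L^2(\R^d)$. It measures the information that the machine retains at time $tn$, and $0\le\Gamma(t)\le(1+o(1))I$. For $G$ in the span of $e$, set
\begin{equation}\label{pm}
f^\pm=f\pm\Big(h^qG\Big(\frac{\cdot-y}h\Big)-h^{q+d}\,\mathbf 1_{B'}\int G\Big).
\end{equation}

\begin{lemma}\label{lik}
Let $\tau\ge1$ and $n_\tau=\ell\lfloor\tau n/\ell\rfloor$. Let $\LL^\pm$ be the density of $\PP_{f^\pm}$ with respect to $\PP_f$ on $\mathcal S_{n_\tau/\ell}$. Suppose that $\E[\min(\LL^+,\LL^-)\mathbf 1_\Omega]=O(e^{-E\lambda_{n_\tau}})$ for events $\Omega$ with $\PP[\Omega]\to1$. Then
\begin{equation}\label{info}
\int_0^\tau\ip{\Gamma(t)G}{G}\,dt\ \ge\ 2ME\tau^\kappa-C\sqrt\iota-o(1),
\end{equation}
where $C$ depends only on $\tau$, $\|G\|_2$ and $M$.
\end{lemma}

Call $(\tau,g)$ a \emph{test pair} if $\tau\ge1$, $g\in\G$ and $\pa g(0)>\delta$, and attach to it the function $G=\tau^{-aq}g(\tau^a\cdot)$. Then $|G|_q\le L$ and, for $n$ large,
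\begin{equation}\label{sep}
\pa G(0)/v_n\ \ge\ \delta/v_{n_\tau}.
\end{equation}

\begin{lemma}\label{avg}
Let $\A$ be $\A_\infty$, $\A_m$ or $\bar\A_\mu$. Suppose that, for every $\eps>0$ and every finite set of test pairs, there is a measurable family $(\Gamma'(t))_{t>0}$ with $D_t\Gamma'(t)D_t^{-1}\in\A$ and $\int_0^\tau\ip{\Gamma'(t)G}{G}dt\ge2ME\tau^\kappa-\eps$ for these pairs. Then $E\le J(\A)$.
\end{lemma}

These lemmas are proved in Section 3.1. Sections 3.2, 3.3 and 3.4 deal with Propositions \ref{lowp}, \ref{lowu} and \ref{up}, and Section 3.5 with Proposition \ref{rate}.

\subsection{Proof of Lemmas \ref{lik} and \ref{avg}}
\subsubsection*{Proof of Lemma \ref{lik}}
Write $f^\pm=(1\pm\xi)f$. Then $\E_f\xi=0$, $|\xi|=O(h^q)$ and $\ell\,\E_f\xi^2\to\sigma^2=\iota\|G\|_2^2/M$. Set
\[
\Pi_b^\pm=\prod_{i\in\mathcal I_b}(1\pm\xi(X_i)),\qquad \rho_b^\pm=\E_f[\Pi_b^\pm|\mathcal S_b],\qquad Y_b=\E_f\Big[\sum_{i\in\mathcal I_b}\xi(X_i)\Big|\mathcal S_b\Big].
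\]
The sequence $(S_{b\ell})$ is a Markov chain, and $\rho_b^\pm$ is the ratio of its transition probabilities under $f^\pm$ and $f$. Hence $\LL^\pm=\prod_b\rho_b^\pm$, and the $\rho_b^\pm-1$ are martingale differences.

For every integer $p$, $\E_f(\Pi_b^\pm)^p\to e^{p(p-1)\sigma^2/2}$. So $\E_f(\Pi_b^\pm-1)^4\to e^{6\sigma^2}-4e^{3\sigma^2}+6e^{\sigma^2}-3=O(\iota^2)$. Moreover $\E_f(\Pi_b^\pm-1\mp\sum\xi(X_i))^2\to e^{\sigma^2}-1-\sigma^2$. Jensen's inequality gives, for $n$ large,
\[
\E_f(\rho_b^\pm)^{-4}\le C,\qquad \E_f(\rho_b^\pm-1)^4\le C\iota^2,\qquad \E_f(\rho_b^\pm-1\mp Y_b)^2\le C\iota^2 .
\]
Now $-\log\rho\le-(\rho-1)+\frac12(\rho-1)^2+|\rho-1|^3/\rho$ for all $\rho>0$. By H\"older's inequality,
\[
-\log\rho_b^\pm\le-(\rho_b^\pm-1)+\tfrac12Y_b^2+r_b^\pm\qquad\text{with}\quad\E_f|r_b^\pm|\le C\iota^{3/2}.
\]
Next, $\xi$ differs from the centred version of $h^qG((\cdot-y)/h)/M$ by a centred term of variance $o(h^{2q+d})$. Thus $Y_b=\sqrt{\iota/M}\ip{Z_b}{G}+o(1)$ in $L^2$. We sum over the $(\tau+o(1))\lambda_n/\iota$ blocks. The martingale terms are $O(\sqrt{\lambda_n})$ in $L^2$, so
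\[
\E\Big[\log_+\frac1{\min(\LL^+,\LL^-)}\Big]\le\frac{\lambda_n}{2M}\Big(\int_0^\tau\ip{\Gamma(t)G}{G}dt+C\sqrt\iota+o(1)\Big).
\]
By Markov's inequality, $\min(\LL^+,\LL^-)\le\exp(-E\lambda_{n_\tau}+\sqrt{\lambda_n})$ with probability tending to $1$. The left-hand side is therefore at least $(E\tau^\kappa-o(1))\lambda_n$. $\square$

\subsubsection*{Proof of Lemma \ref{avg}}
Fix $\Theta>1$, $\eps>0$ and finitely many $g\in\G$ with $\pa g(0)>\delta$. Put $A(t)=D_t\Gamma'(t)D_t^{-1}$. Since $G=\tau^{(\kappa-1)/2}D_{1/\tau}g$,
\[
\tau^{-\kappa}\int_0^\tau\ip{\Gamma'(t)G}{G}dt=\int_0^1\ip{A(s\tau)D_sg}{D_sg}ds .
\]
The left-hand side has a modulus of continuity in $\tau\in[1,\Theta]$ that does not depend on $\Gamma'$. Using a fine net, we can thus choose $\Gamma'$ so that it is at least $2ME-2\eps$ for all these $\tau$.

Average with respect to $d\tau/\tau$. The operators $\bar A_s=(\log\Theta)^{-1}\int_s^{s\Theta}A(t)\,dt/t$ belong to $\A$, and $\|\bar A_s-\bar A_1\|\le|\log s|/\log\Theta$. Hence
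\[
Q(\bar A_1,g)\ge2ME-2\eps-\|g\|_2^2/\log\Theta .
\]
In the weak operator topology, $\A$ is compact and metrizable, and $Q(\cdot,g)$ is continuous on $\A$. By the finite intersection property, a single $A\in\A$ satisfies $Q(A,g)\ge2ME$ for all $g\in\G$ with $\pa g(0)>\delta$. These functions are $L^2$-dense in $\G$: consider $t^qg(\cdot/t)$ with $t\downarrow1$. $\square$

\subsection{Proof of Proposition \ref{lowp}}
We first prove two lemmas on machines. Both use the fact, familiar from Smallwood and Sondik (1973), that optimizing over finitely many continuations gives a piecewise linear value function. We touch this function with parabolas whose centres are spread uniformly, as in the Alexandrov--Bakelman--Pucci method (see Caffarelli and Cabr\'e (1995)). Lemma \ref{test} is a probabilistic relative of the bound of Wang (2024) for deterministic approximate counting.

\begin{lemma}\label{test}
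Let $P_\pm=(1\pm\xi)P$ be probabilities, with $|\xi|\le\Delta\le1/2$ and $\int\xi^2dP=\sigma^2$. A machine with $w_i$ states at time $i$ tests $P_+$ against $P_-$ from $n$ observations. If $p$ is the sum of its two error probabilities, then, for every $D>0$,
\[
\log(1/p)\le D+\frac14+4\sigma^2\sum_{i=1}^n\min(1,3\Delta w_i/D).
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{test}}
Let $V_i^\pm(s)$ be the error probability under $P_\pm$ when the machine starts from state $s$ at time $i$. Set
\[
\psi_i(z)=\min_s\log\big(e^zV_i^+(s)+e^{-z}V_i^-(s)\big),\qquad F_i(y)=\min_z\{\psi_i(z)+(z-y)^2\}.
\]
Each piece of $\psi_i$ has first derivative in $[-1,1]$ and second derivative in $[0,1]$. As $e^{z+\psi_i(z)}$ is a minimum of $w_i$ affine functions of $e^{2z}$, $\psi_i$ has fewer than $w_i$ breakpoints. With $\zeta=\operatorname{artanh}\xi$ we have $1\pm\xi=\sqrt{1-\xi^2}\,e^{\pm\zeta}$. Conditioning on one step gives
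\begin{equation}\label{dp}
e^{\psi_{i-1}(z)}\ge\int\sqrt{1-\xi^2}\;e^{\psi_i(z+\zeta)}\,dP .
\end{equation}
Let $z$ attain $F_{i-1}(y)$. Then $y=z+\psi'(z)/2$, where $\psi$ is a piece of $\psi_{i-1}$ active at $z$; in particular $|z-y|\le1/2$. By \eqref{dp}, Jensen's inequality and $|\zeta-\xi|\le\xi^2$,
\[
F_{i-1}(y)\ge F_i(y)+\int\Big(\tfrac12\log(1-\xi^2)-2(z-y)\zeta-\zeta^2\Big)dP\ge F_i(y)-4\sigma^2 .
\]
If $\psi_i$ has no breakpoint within $2\Delta$ of $z$, the right-hand side of \eqref{dp} equals $e^{\psi_i(z)}$, so $F_{i-1}(y)\ge F_i(y)$. The other points $z$ form a set of measure at most $4\Delta w_i$. The map $z\mapsto y$ is $\frac32$-Lipschitz on each piece, so the corresponding $y$ have measure at most $6\Delta w_i$.

Finally, $\psi_n(z)\ge-|z|$ gives $F_n(y)\ge-|y|-\frac14$, while $F_0(y)\le\log p+|y|$. Sum over $i$ and average over $y\in[-D,D]$. $\square$

\begin{lemma}\label{rank}
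Let $\xi_i=\xi(X_i)\in\R^k$ be centred, with covariance at most $I/\ell$ and $\|\xi_i\|\le\Delta$. For a machine with $w_i$ states at time $i$, let $Z=\E[\xi_1+\cdots+\xi_\ell\,|\,S_\ell]$. Then, for every integer $m\ge1$ and every $\eps>0$,
\[
\E\|Z\|^2\le m+\eps+C(k,\eps)\,\Delta^{m+1}\,\frac1\ell\sum_{i=1}^\ell w_i .
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{rank}}
We may assume $m<k$. Regard $Z$ as a fixed function of the final state, and let $\E_{i,s}$ refer to the machine started from $s$ at time $i$. Set
\[
u_i(x)=\max\Big\{0,\ \max_s\E_{i,s}\big[2\ip{x+\xi_{i+1}+\cdots+\xi_\ell}{Z}-\|Z\|^2\big]\Big\}.
\]
This is a maximum of at most $w_i+1$ affine functions, and
\[
u_{i-1}(x)\le\E u_i(x+\xi_i),\qquad u_i(x)\le\|x\|^2+k,\qquad u_\ell(x)\le\|x\|^2,\qquad u_0\ge\E\|Z\|^2 .
\]
Let $\eps_0,\eta\in\,]0,1[$ and $c=1+\eps_0$. For $\|y\|\le\eps_0$, set $F_i(y)=\max_x\{u_i(x)-c\|x-y\|^2\}$. Then $F_0\ge\E\|Z\|^2$ and $F_\ell\le2\eps_0$. Since $F_i\ge0$, all maximizers lie in a ball $\mathcal B$ that depends only on $k$ and $\eps_0$.

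Call $x\in\mathcal B$ \emph{good at time $i$} if $u_i$ is affine on some $(k-m)$-dimensional disc with centre $x$ and radius $\Delta/\eta$. Let $\mathcal B_i$ be the set of the other points of $\mathcal B$. We claim that
\begin{equation}\label{bad}
\vol(\mathcal B_i)\le k\eta\vol(\mathcal B)+C(w_i+1)(\Delta/\eta^2)^{m+1}.
\end{equation}
Indeed, up to a null set, the affine pieces of $u_i$ divide $\mathcal B$ into at most $w_i+1$ convex bodies $P$. By John's theorem, $z+\mathcal O\subset P\subset z+k\mathcal O$ for a point $z$ and a centred ellipsoid $\mathcal O$. If $m+1$ semi-axes of $\mathcal O$ are less than $\Delta/\eta^2$, then $\vol(P)\le C(\Delta/\eta^2)^{m+1}$. Otherwise every $x\in(1-\eta)P+\eta z$ is good, because $x+\eta\mathcal O\subset P$, and the rest of $P$ has volume at most $k\eta\vol(P)$. This proves \eqref{bad}.

Let $x$ attain $F_{i-1}(y)$. If a piece of $u_{i-1}$ with gradient $p$ is active at $x$, then $y=x-p/(2c)$. The map $x\mapsto y$ is thus a translation on each piece. Hence the points $y$ having a maximizer in $\mathcal B_i$ have volume at most $\vol(\mathcal B_i)$.

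Consider the convex function
\[
\varphi(z)=u_i(x+z)-F_i(y)-c\|x-y\|^2-2c\ip{x-y}{z}.
\]
We have $\varphi(z)\le c\|z\|^2$ and $F_{i-1}(y)-F_i(y)\le\E\varphi(\xi_i)\le ck/\ell$. If $x$ is good at time $i$, write $\xi_i=\xi'+\xi''$, with $\xi'$ parallel and $\xi''$ orthogonal to the disc. Then $\E\varphi(\xi'/\eta)=\varphi(0)\le0$, and convexity gives
\[
\E\varphi(\xi_i)\le\eta\,\E\varphi\Big(\frac{\xi'}\eta\Big)+(1-\eta)\,\E\varphi\Big(\frac{\xi''}{1-\eta}\Big)\le\frac{cm}{(1-\eta)\ell}.
\]
Summing over $i$ and averaging over $y$, we obtain
\[
\E\|Z\|^2\le2\eps_0+\frac{cm}{1-\eta}+\frac{ck}\ell\sum_{i=1}^\ell\frac{\vol(\mathcal B_i)}{\vol\{\|y\|\le\eps_0\}} .
\]
Use \eqref{bad}, and choose first $\eps_0$ and then $\eta$ small. $\square$

\subsubsection*{Proof of Proposition \ref{lowp}}
We first remove the factor $v_n$, which is the memory taken by the estimate itself. Fix $0<t_0<1\le\Theta$ and a large constant $C_0$. Let $\vartheta_n\to0$ with $h^q=o(\vartheta_n)$. For $|\vartheta|\le\vartheta_n$, let $f_\vartheta$ be the density that is constant on $B'$, vanishes outside $B\cup B'$, and satisfies
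\[
f_\vartheta(z)=M-\Big(1+\sup_{z'\in B}|z'^{\alpha}|\Big)\vartheta_n+\vartheta\,\frac{z^\alpha}{\alpha!},\qquad z\in B .
\]
For fixed $G$ with $|G|_q\le L$, $y=0$ and $n$ large, $f_\vartheta$ and the densities \eqref{pm} belong to $\F$.

For $t_0n<i\le\Theta n$, let $w_i$ be the number of states whose output at time $i$ is within $C_0/v_n$ of $\theta(f_\vartheta)$. Each state is counted only for $\vartheta$ in an interval of length $2C_0/v_n$. So we can choose $f=f_\vartheta$ with
\begin{equation}\label{count}
\sum_iw_i\le\frac{C_0}{\vartheta_nv_n}\sum_iW_i .
\end{equation}
When an assumption $W_n=o(\cdot)$ is made, we let $\vartheta_n$ tend to $0$ so slowly that the $o(\cdot)$ survives the division by $\vartheta_n$.

Now \emph{stop} the machine, by sending it to an absorbing state, as soon as it leaves the $w_i$ counted states. Under $f$ or $f^\pm$, and for $C_0$ large, stopping at time $i$ implies an error of at least $\delta/v_i$ at that time. By (H3), the probability of stopping is at most
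\begin{equation}\label{stop}
\sum_{t_0n<i\le\Theta n}e^{-E\lambda_i}\le\exp\big(-(Et_0^\kappa-o(1))\lambda_n\big).
\end{equation}

\emph{Part 1.} Suppose that $W_n=o(v_n\lambda_nh^{-q})$. Take $\Theta=1$ and $G\in\G$. Decide for $f^+$ if the machine is not stopped and $T_n\ge\theta(f)$, and for $f^-$ otherwise. Both error probabilities obey the bound \eqref{stop}. Apply Lemma \ref{test} to the stopped machine, with $\Delta=O(h^q)$, $\sigma^2\le C\lambda_n/n$ and $D=t_0\lambda_n$. The times $i\le t_0n$ contribute at most $Ct_0\lambda_n$, and by \eqref{count} the other times contribute $o(\lambda_n)$. Hence $Et_0^\kappa\le Ct_0$, with $C$ independent of $t_0$. Since $\kappa<1$, this is false for small $t_0$.\\

\emph{Part 2.} Fix finitely many test pairs with $\tau\le\Theta$, and let $e$ span their functions $G$. We use Lemma \ref{lik} for the stopped machine, $\Omega$ being the event that it is not stopped by time $n_\tau$. By \eqref{sep},
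\[
\E[\min(\LL^+,\LL^-)\mathbf 1_\Omega]\le\PP_{f^+}[T_{n_\tau}\le\theta(f)]+\PP_{f^-}[T_{n_\tau}\ge\theta(f)]\le2e^{-E\lambda_{n_\tau}} .
\]
So \eqref{info} holds for every pair. As $\iota$ is arbitrary and $\Gamma\le(1+o(1))I$, the case $\tau=1$ gives $E\le J_\infty$.

Suppose now that $W_n=o(v_nh^{-(m+1)q})$. Apply Lemma \ref{rank} to each block, conditionally on its initial state, with $\Delta=O(h^q)$. By \eqref{count}, $\int_{t_0}^\Theta(\tr\Gamma(t)-m)_+dt\to0$. Set
\[
\Gamma'(t)=\frac{\Gamma(t)\,\mathbf 1_{t_0<t\le\Theta}}{\max\{1,\ \|\Gamma(t)\|,\ \tr\Gamma(t)/m\}} .
\]
Then $D_t\Gamma'(t)D_t^{-1}\in\A_m$ and $\int_0^\Theta\|\Gamma-\Gamma'\|\le t_0+o(1)$. Taking $t_0$ and $\iota$ small and $n$ large, we may apply Lemma \ref{avg}. $\square$

\subsection{Proof of Proposition \ref{lowu}}
Here the dimension grows with $n$, so Lemma \ref{rank} does not apply. We use instead the smoothed entropy method of Wu, Wang and Deng (2026). They prove an inequality of the following form with leading term $4\log W/\log N$; a different summation gives the constant that we need.

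\begin{lemma}\label{ent}
Let a machine with at most $W$ states read independent standard Gaussian vectors $\gamma_1,\ldots,\gamma_N$ of $\R^k$, $N\ge2$. Set $Z_i=\E[\gamma_1+\cdots+\gamma_i|S_i]$ and $V_i=\E\|Z_i\|^2$. Then
\[
\frac{V_N}N\le\frac{2\log W+3k}{\log N}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{ent}}
The vector $Y_i=Z_{i-1}+\gamma_i-Z_i$ satisfies $\E[Y_i|S_i]=0$, so $\E\|Y_i\|^2=k-(V_i-V_{i-1})$. Let $\gamma$ be an independent standard Gaussian vector. Let $p$ be the density of $Z_i+\sqrt\sigma\gamma$ and $H_i(\sigma)$ its differential entropy. As $p$ is a Gaussian mixture, the Hessian of $-\log p$ is at most $I/\sigma$. By Gibbs' inequality,
\[
H_{i-1}(\sigma+1)\le-\E\log p(Z_i+\sqrt\sigma\gamma+Y_i)\le H_i(\sigma)+\frac{\E\|Y_i\|^2}{2\sigma}.
\]
The mutual information $I_i(\sigma)=H_i(\sigma)-\frac k2\log(2\pi e\sigma)$ therefore satisfies
\[
\frac{V_i-V_{i-1}}{2\sigma}\le I_i(\sigma)-I_{i-1}(\sigma+1)+\frac k{4\sigma^2}.
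\]
Sum over $i,\sigma\in\{1,\ldots,N\}$. The terms $I$ are nonnegative and telescope along diagonals. Those left with a plus sign have $\sigma=1$ or $i=N$. Since $I_i(1)\le\log W$ and $I_N(\sigma)\le\frac k2\log(1+N/\sigma)$,
\[
\frac{V_N}2\log N\le N\log W+\frac k2\log\binom{2N}N+\frac{kN}2\le N\log W+\frac32kN.\quad\square
\]

\subsubsection*{Proof of Proposition \ref{lowu}}
Here $\kappa=0$. Fix $\eps\in\,]0,1/2[$ and finitely many test pairs, with $\tau\le\Theta$ and $G$ supported in $]-R_0,R_0[^d$. Take $R$ large. Let $\mathcal Z$ be a finite net of $[R_0,R-R_0]^d$, so fine that moving $z$ to a nearest point of $\mathcal Z$ changes $\int_0^\tau\ip{\Gamma(t)G(\cdot-z)}{G(\cdot-z)}dt$ by at most $\eps$ whenever $\|\Gamma\|\le2$. Let $e$ span the functions $G(\cdot-z)$, $z\in\mathcal Z$.

Place in $U$ disjoint cubes $y_j+\,]0,Rh[^d$, $1\le j\le\N$, with $\N\sim\vol(U)(Rh)^{-d}$. Give the cubes independent labels $\omega_j$. A label is $0$ with probability $1-\eps$, and is otherwise uniform among the symbols $(\tau,g,z,\pm)$. Let $\Pi$ be the law of $\omega=(\omega_j)$. On $B$, let $f_\omega$ be $M-\sqrt h$ plus the bump $\pm h^qG((\cdot-y_j)/h-z)$ on each cube with a nonzero label. Complete it by a constant on $B'$. For $n$ large, every $f_\omega$ belongs to $\F$.

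We use Lemma \ref{lik} with $(f,y)=(f_\omega,y_j)$, where $j$ is uniform and $\omega$ has law $\Pi$ conditioned on $\omega_j=0$.\\

\emph{Step 1: the information needed.} Fix $(\tau,g,z)$, and call a deviation of at least $\delta/v_{n_\tau}$ at time $n_\tau$ an error. Let $\Omega$ be the event that there is no error on $U$ with respect to $f_\omega$. Then $\PP[\Omega]\ge1-p_{n_\tau}\to1$. Let $\mathcal D(\omega,j)$ be the event that cube $j$ is the only cube with an error with respect to $f_\omega$.

When $\omega_j=0$, let $\omega^{j\pm}$ be obtained by changing this label to $(\tau,g,z,\pm)$. By \eqref{sep}, $\Omega\subset\mathcal D(\omega^{j+},j)\cup\mathcal D(\omega^{j-},j)$. Hence
\[
\E_{f_\omega}[\min(\LL^+,\LL^-)\mathbf 1_\Omega]\le\sum_\pm\PP_{f_{\omega^{j\pm}}}\big[\mathcal D(\omega^{j\pm},j)\big].
\]
Now $\Pi(\omega)\le C\,\Pi(\omega^{j\pm})$, and for fixed $\omega'$ the events $\mathcal D(\omega',j)$ are disjoint. Averaging gives
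\[
\E[\min(\LL^+,\LL^-)\mathbf 1_\Omega]\le\frac C\N\sum_{\omega'}\Pi(\omega')\sum_j\PP_{f_{\omega'}}[\mathcal D(\omega',j)]\le\frac{Cp_{n_\tau}}\N=O(e^{-E\lambda_{n_\tau}}).
\]
Thus \eqref{info} holds for $G(\cdot-z)$ when $z\in\mathcal Z$. It holds with a further loss $\eps$ for all $z\in[R_0,R-R_0]^d$.\\

\emph{Step 2: the information available.} Let $\ell_0=\lceil h^{-d}\log n\rceil$ and choose $\ell=N\ell_0$ with $N$ an integer. Then $\log N\sim2\log h^{-q}$. Fix $\omega$. Let $\mathbf e(x)\in\R^{k\N}$ collect the vectors $e((x-y_j)/h)$, so that $\|\mathbf e\|\le C$ and $\|\E_f\mathbf e(X_1)\|^2=O(h^d)$. Set
\[
\zeta=(\ell_0Mh^d)^{-1/2}\Big(\sum_{i\le\ell_0}\mathbf e(X_i)-\ell_0\E_f\mathbf e(X_1)\Big).
\]
Let $\zeta'$ be the same expression with the sum running up to an independent Poisson variable of mean $\ell_0$. Then
\[
\E_f\|\zeta-\zeta'\|^2\le C\,\frac{\sqrt{\ell_0}+\ell_0h^d}{\ell_0h^d}=o(\N).
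\]
The $\N$ components of $\zeta'$ are independent. Since $\ell_0h^d\to\infty$, each converges to the standard Gaussian law on $\R^k$ together with its second moments, hence in quadratic Wasserstein distance, uniformly in $j$ and $\omega$. So $(X_1,\ldots,X_{\ell_0})$ can be coupled with a standard Gaussian vector $\gamma$ in such a way that $\E_f\|\zeta-\gamma\|^2=o(\N)$.

Use independent copies of this coupling on the $N$ sub-blocks of a block. Given the initial state, the states at the ends of the sub-blocks form a randomized machine reading $\gamma_1,\ldots,\gamma_N$. Consider the block at time $tn$, with $\eps\le t\le\Theta$, and let $Z_{b,j}$ be the vector $Z_b$ for $y=y_j$. Lemma \ref{ent}, the triangle inequality in $L^2$ and (H4) give
\[
\sum_j\E_f\|Z_{b,j}\|^2\le\mu\vol(U)h^{-d}t^{ad}+o(\N).
\]
Consequently,
\begin{equation}\label{trace}
\tr\Gamma(t)\le\frac{\mu R^dt^{ad}+o(1)}{1-\eps}.
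\end{equation}

\emph{Step 3: averaging over translations.} Define $\bar\Gamma(t)$ by
\[
\ip{\bar\Gamma(t)\phi}{\phi}=R^{-d}\int_{\R^d}\ip{\Gamma(t)\phi(\cdot-z)}{\phi(\cdot-z)}\,dz .
\]
Let $\Gamma(t)$ have eigenvalues $\beta_i$ and orthonormal eigenfunctions $\phi_i$, supported in $[0,R]^d$. Then $\bar\Gamma(t)$ is the Fourier multiplier $w=R^{-d}\sum_i\beta_i|\hat\phi_i|^2$. Bessel's inequality gives $w\le\|\Gamma(t)\|$, and $\int w=R^{-d}\tr\Gamma(t)$. Conjugation by $D_t$ replaces $w$ by $w(t^a\cdot)$.

By \eqref{trace}, the family $\Gamma'(t)=(1-2\eps)\bar\Gamma(t)\mathbf 1_{\eps\le t\le\Theta}$ satisfies $D_t\Gamma'(t)D_t^{-1}\in\bar\A_\mu$ for $n$ large. By Step 1,
\[
\int_0^\tau\ip{\bar\Gamma(t)G}{G}dt\ge(1-2R_0/R)^d\big(2ME-C\sqrt\iota-\eps-o(1)\big),
\]
where $C$ depends only on the test pairs and $M$. Take $R$ large, $\eps$ and $\iota$ small, and then $n$ large. Lemma \ref{avg} yields $E\le\bar J_\mu$. $\square$

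\subsection{Proof of Proposition \ref{up}}
Write $[g]_y=\max_{j<q}\|\nabla^jg(y)\|$.

\begin{lemma}\label{cut}
Let $\eps,C_0,r>0$. There is a smooth, compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $\{\|z\|\le r\}$, with the following property. If $[g]_0\le C_0$ and $|g|_q\le L$ on a centred ball containing the support of $\chi$, then $|\chi g|_q\le L+\eps$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{cut}}
Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ for $\|z\|\le r$ and to $0$ for $\|z\|\ge2r$. Take $\chi=N^{-1}\sum_{i=1}^N\chi_0(2^{-i}\cdot)$. For $1\le j\le q$ we have $\|\nabla^j\chi(z)\|\le CN^{-1}(1+\|z\|)^{-j}$ and $\|\nabla^{q-j}g(z)\|\le C(1+\|z\|)^j$. Apply Leibniz's formula and take $N$ large. $\square$\\

We next turn a nearly optimal operator into a finite list of kernels. From now on, a \emph{kernel} is a finite integer combination of indicators of dyadic cubes. A \emph{design} is a finite list $(\beta_r,\mathcal K_r)_{r\ge1}$, where $\beta_r>0$, $\sum\beta_r<1$, and each $\mathcal K_r$ is an orthogonal family in $L^2$.
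\begin{itemize}
\item It has \emph{order $m$} if each $\mathcal K_r$ consists of at most $m$ kernels.
\item It has \emph{density $\mu$} if each $\mathcal K_r$ consists of the translates of at most $\mu R_r^d$ kernels by the points of a shifted lattice $z_r+R_r\Z^d$.
\end{itemize}
Given $\varrho>1$ and an integer $N$, put $s_j=\varrho^{-j/a}$. For $\nu=(j,r,K)$ with $0\le j<N$ and $K\in\mathcal K_r$, set
\[
\Lambda_\nu g=\int K(z)g(\varrho^jz)\,dz,\qquad \pi_\nu=\frac{\beta_r\varrho^{jd}(s_j-s_{j+1})}{\|K\|_2^2},\qquad \|Y\|_y^2=\sum_{\nu\in V(y)}\pi_\nu Y_\nu^2 .
\]
Here $V(y)$ is the set of $\nu$ such that $\varrho^j\operatorname{supp}K$ lies in the ball with centre $y$ and a given radius $\Delta$.

\begin{lemma}\label{design}
Let $J<J_m$ (respectively $J<\bar J_\mu$). There is a design of order $m$ (respectively of density $\mu$) such that, for every $\varrho$ close enough to $1$ and suitable $N$ and $\Delta$,
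\[
|g|_q\le L\ \text{ and }\ |\pa g(y)|\ge\delta\quad\Longrightarrow\quad\|\Lambda g\|_y^2>2MJ .
\]
This holds for $y=0$ (respectively for all $y\in\R^d$), with no restriction on the support of $g$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{design}}
Let $\mathcal H=\{g:|g|_q\le L,\ \pa g(0)=\delta\}$. By Proposition \ref{rate}(i), there are $L'>L$, $\mu'<\mu$, $J'>J$ and $A$ in $\A_m$ (respectively $\bar\A_{\mu'}$) such that $Q(A,\cdot)\ge2MJ'$ on the set $\G$ defined with $L'$. For an operator $A'$ living on a cube of side $\rho$, write
\[
A'[g]=\ip{A'g}{g}\qquad\Big(\text{respectively } A'[g]=\rho^{-d}\int\ip{A'g(z+\cdot)}{g(z+\cdot)}dz\Big).
\]
In the uniform case, fix $\rho_0\ge q$ with $(\mu-\mu')\rho_0^d\ge1$. Let $\eps>0$.\\

\emph{Step 1: large functions.} Let $A_0$ be the average of the projections on the indicators of the $q^d$ unit cubes of $[0,q]^d$. In the uniform case we regard it as living on a cube of side $\rho_0$. Write $[g]$ for $[g]_0$ (respectively $\sup_y[g]_y$). A polynomial of degree less than $q$ is determined by its integrals over these unit cubes. By Taylor's formula, $A_0[D_sg]\ge c[g]^2-C$ for $g\in\mathcal H$ and $s\in[\frac12,1]$. Choose $C_0$ such that $\eps\int_0^1A_0[D_sg]ds\ge2MJ'$ whenever $[g]>C_0$.\\

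\emph{Step 2: localization.} Let $g\in\mathcal H$ with $[g]\le C_0$. For a cutoff $\chi$, put $\chi_\rho=\chi(\cdot/\rho)$ and $A_\rho=\chi_\rho A\chi_\rho$. Note that $D_s(\chi_Rg)=\chi_{Rs^a}D_sg$. We claim that, for suitable $\chi$, $\rho_0$ and $R_0$, and all $R\ge R_0$,
\begin{equation}\label{loc}
\int_0^1A_{Rs^a}[D_sg]\,\mathbf 1_{Rs^a\ge\rho_0}\,ds\ge(1-\eps)(2MJ'-\eps).
\end{equation}

In the pointwise case, take $\chi$ from Lemma \ref{cut} and $R_0=1$. Applying that lemma to $R^{-q}g(R\,\cdot)$ gives $|\chi_Rg|_q\le L'$, so $Q(A,\chi_Rg)\ge2MJ'$. The omitted values of $s$ contribute at most $(\rho_0/R)^{1/a}\|\chi_Rg\|_2^2\le C\rho_0^{1/a}$, because $1/a\ge d+2q$. It suffices to take $\rho_0$ small.

In the uniform case, take a smooth $\chi$ with values in $[0,1]$ and support in $]-\frac12,\frac12[^d$, equal to $1$ on an open set of volume $1-\eps$. For $z$ in this set and $R$ large, $\chi(z+\cdot/R)g$ belongs to the set $\G$ defined with $L'$. For each such function the omitted values of $s$ contribute at most $(\rho_0/R)^{1/a}C_0^2R^d$, which tends to $0$ as $R\to\infty$. Integrating over $z$ gives \eqref{loc}, since $A$ commutes with translations.

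Integrate \eqref{loc} with respect to $dR/R$ on $[R_0,\Theta]$. For $\eps$ small and $\Theta$ large, Steps 1 and 2 show that, for all $g\in\mathcal H$,
\begin{equation}\label{mix}
\int_0^1\Big(\eps A_0[D_sg]+\frac{1-2\eps}{\log(\Theta/\rho_0)}\int_{\rho_0}^\Theta A_\rho[D_sg]\frac{d\rho}\rho\Big)ds>2MJ .
\end{equation}

\emph{Step 3: discretization.} If $[g]_0$ exceeds a large constant $C_1$, the $A_0$-terms with $s\ge\frac12$ and $\|z\|\le1$ already exceed $2MJ$, and so do all their sufficiently fine Riemann sums. The set $\{g\in\mathcal H:[g]_0\le C_1\}$ is compact for locally uniform convergence. Restricting the integrals in \eqref{mix} to $s\ge1/k$ and $\|z\|\le k$ gives continuous functions of $g$ that increase with $k$. So, for some $k$, the restricted expression has a minimum larger than $2MJ$ on this set.

By uniform continuity, we may now replace the integrals by Riemann sums. We use finitely many values of $\rho$, the points $s_j$, and for $z$ a fine grid $(\rho/k')\Z^d$ with an arbitrary offset. This grid is a union of $k'^d$ translates of $\rho\Z^d$, each of which receives the weight $k'^{-d}$. Passing from $0$ to another point $y$ only changes the offsets.

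It remains to approximate the finitely many $A_\rho$ in norm. We have $0\le A_\rho\le I$ and $\tr A_\rho\le m'$, where $m'=m$ (respectively $m'=\lceil\mu'\rho^d\rceil\le\mu\rho^d$). Truncate the spectral decomposition. The vector of eigenvalues is a convex combination of $0$--$1$ vectors with at most $m'$ ones, so we obtain a convex combination of projections of rank at most $m'$. Approximate the eigenfunctions by rational dyadic step functions supported in the same cube, orthogonalize, and clear denominators. This gives the design. The case $|\pa g(y)|\ge\delta$ follows by homogeneity. $\square$

\subsubsection*{Proof of Proposition \ref{up}}
By Proposition \ref{rate}(i), we can apply Lemma \ref{design} with some parameters $L_1>L$, $\delta_1<\delta$, $\mu_1<\mu$ and $J'>J$. Fix $J''\in\,]J,J'[$, and take $\varrho$ rational with $\delta_1\varrho^q<\delta$, $\mu_1\varrho^d<\mu$ and $J\varrho^{1/a}<J''$.\\

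\emph{Step 1: the kernel sums.} Put $b_k=\varrho^{-k}$, $u_k=b_k^{q-|\alpha|}$ and $n_k=\min\{n:h_n\le b_k\}$. By regular variation, $h_{n_k}\sim b_k$ and $n_{k+1}/n_k\to\varrho^{1/a}$. Divide the $k$-th \emph{epoch} $]n_{k-1},n_k]$ into consecutive \emph{slots} $I_{k,0},I_{k,1},\ldots$, in asymptotic proportions $\beta_0=1-\sum_{r\ge1}\beta_r$, $\beta_1,\ldots$ For $K\in\mathcal K_r$, set
\[
Y_{k,r,K}=\frac1{|I_{k,r}|\,b_k^{d+q}}\sum_{i\in I_{k,r}}K(X_i/b_k).
\]
During epoch $k+1$ the estimate is based on the vector $\mathbf Y$ with coordinates $\mathbf Y_{(j,r,K)}=\varrho^{jq}Y_{k-j,r,K}$. Its mean is $\Lambda g_f$, where $g_f=b_k^{-q}f(b_k\cdot)$.

Let $y\in U/b_k$. By orthogonality within slots and $f\le M$, a combination $\sum_{\nu\in V(y)}c_\nu\mathbf Y_\nu$ with $\sum c_\nu^2/\pi_\nu=1$ has variance at most $(M+o(1))/\lambda_{n_k}$. It is a sum of independent terms of size $O(b_k^q/\lambda_{n_k})$. The sets $V(y)$ have bounded cardinality. Bernstein's inequality and a finite net of directions therefore give, uniformly in $f\in\F$ and $y$,
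\begin{equation}\label{bern}
\PP_f\big[\|\mathbf Y-\Lambda g_f\|_y^2>2MJ''\big]\le\exp\big(-(J''-o(1))\lambda_{n_k}\big).
\end{equation}
In the uniform case there are $O(b_k^{-d})$ distinct sets $V(y)$. Let $\Omega_k$ be the event that none of the deviations \eqref{bern} occurs. By the choice of $\varrho$, it suffices to obtain an error of at most $\delta_2u_k$ throughout epoch $k+1$, for a fixed $\delta_2\in\,]\delta_1,\delta\varrho^{-q}[$, on $\Omega_k$ and on auxiliary events obeying the same probability bound.

We shall use one more fact. For $k$ large, a function with $|g|_q\le L$ on $B/b_k$ agrees, on the ball of radius $\Delta$ around $y$, with a function on $\R^d$ satisfying $|\cdot|_q\le L_1$. To see this, subtract its Taylor polynomial at $y$, apply Lemma \ref{cut}, and add the polynomial back.\\

\emph{Step 2: modular counters.} Modular counting is also used by Wu, Wang and Deng (2026). Fix a large $H'$ and a small $\eta$. During slot $I_{k,r}$, $r\ge1$, the machine keeps the integer sums $\sum K(X_i/b_k)$ modulo $\lfloor H'|I_{k,r}|b_k^{d+q}\rfloor$. It does so for those $K\in\mathcal K_r$ such that $b_k\operatorname{supp}K$ lies within $\Delta b_k$ of $U$. Each counter has $O(P_k)$ values, where $P_k=n_kb_k^{d+q}\sim\lambda_{n_k}b_k^{-q}$.

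At the end of the slot, each residue is divided by $|I_{k,r}|b_k^{d+q}$ and rounded to a multiple $Y^\circ_{k,r,K}$ of $\eta$. This number takes $O(1)$ values, and it is archived for $N+1$ epochs. On $\Omega_k$, each counter that is used has wrapped around $O(b_k^{-q})$ times. Taking the integer part of the modulus thus causes an error $O(b_k^{-q}/P_k)=o(1)$, and
\begin{equation}\label{mod}
Y_{k-j,r,K}\in Y^\circ_{k-j,r,K}+H'\Z+[-\eta,\eta].
\end{equation}
Slot $I_{k,0}$ is reserved for a pilot estimate, which removes the ambiguity in \eqref{mod}. The machine stays idle until a sufficiently late epoch.\\

\emph{Step 3: proof of Part 2.} In slot $I_{k,0}$, compute the histogram on the cells of side $\Xi b_k$ contained in $B$, and keep it for two epochs. Here $\Xi$ is a large constant. By Bernstein's inequality, all its heights are within $b_k^q$ of their means, except with probability $O(b_k^{-d})e^{-J''\lambda_{n_k}}$. Choose $\tilde f\in\F$ whose cell averages are within $b_k^q$ of these heights.

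A polynomial of degree less than $q$ is determined by its averages over a cube made of $q^d$ cells. By Taylor's formula, $|\tilde f-f|\le Cb_k^q$ on a neighbourhood of $U$. So $\Lambda g_{\tilde f}$ is within a constant of $\mathbf Y$ in each coordinate used, and this constant does not depend on $H'$. For $H'$ large, \eqref{mod} then determines a vector $\tilde{\mathbf Y}$ within $O(\eta)$ of $\mathbf Y$ in these coordinates. For $x\in U$, let
\[
\F_x=\{f'\in\F:\ \|\tilde{\mathbf Y}-\Lambda g_{f'}\|^2_{x/b_k}\le2MJ'\},
\]
and let $T_n(x)$ be the midpoint of the interval $\{\pa f'(x):f'\in\F_x\}$. Whenever one of these choices is impossible, output $0$.

For $\eta$ small, $f\in\F_x$ for all $x$ on the events above. If $f',f''\in\F_x$, then $g=(g_{f'}-g_{f''})/2$ satisfies $\|\Lambda g\|_{x/b_k}^2\le2MJ'$. Lemma \ref{design} gives $|\pa f'(x)-\pa f''(x)|<2\delta_1u_k$. The error is therefore at most $\delta_1u_k$ on all of $U$.

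At most $(\mu_1+o(1))\vol(U)b_k^{-d}$ counters are active in epoch $k$, and $\log P_k\sim\log b_k^{-q}$ since $\lambda_n$ varies slowly. Counting the counters, the histograms and the archive, the logarithm of the number of states is at most
\[
(\mu_1+o(1))\vol(U)\,b_k^{-d}\log b_k^{-q}+C\,\Xi^{-d}b_k^{-d}\log n_k+O(b_k^{-d}),
\]
with $C$ independent of $\Xi$. Since $\mu_1\varrho^d<\mu$, this is less than $\log W_n$ throughout the epoch when $\Xi$ and $k$ are large.\\

\emph{Step 4: proof of Part 1.} Here the memory does not allow a pilot for every Taylor coefficient of $f$. We therefore decode only one linear combination of the counters. It comes from the usual duality argument of optimal recovery (see Donoho (1994)). Consider the convex symmetric set
\[
\big\{(\Lambda g+Y,\ \pa g(0)):\ |g|_q\le L_1,\ \|Y\|_0^2\le2MJ'\big\}.
\]
It has the origin in its interior and, by Lemma \ref{design}, does not contain $(0,\delta_1)$. A separating hyperplane gives coefficients $(c_\nu)$ such that
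\begin{equation}\label{dual}
\sup_{|g|_q\le L_1}\Big|\sum c_\nu\Lambda_\nu g-\pa g(0)\Big|+\Big(2MJ'\sum c_\nu^2/\pi_\nu\Big)^{1/2}\le\delta_1 .
\end{equation}
In particular $\sum c_\nu\Lambda_\nu g=\pa g(0)$ for all polynomials of degree less than $q$. This linear system in $(c_\nu)$ has rational coefficients, and the left-hand side of \eqref{dual} is continuous on its solution set. We may thus take the $c_\nu$ rational, at the price of replacing $\delta_1$ by $\delta_3=(\delta_1+\delta_2)/2$.

On $\Omega_k$ we then have $|u_k\sum c_\nu\mathbf Y_\nu-\theta(f)|\le\delta_3u_k$. Given a large integer $H$, choose $H'$ so that every $c_\nu\varrho^{jq}H'$ is a multiple of $H$. By \eqref{mod}, for $\eta$ small, the progression
\begin{equation}\label{prog}
u_k\Big(\sum_\nu c_\nu\varrho^{jq}\,Y^\circ_{k-j,r,K}+H\Z\Big)
\end{equation}
contains a point within $\delta_2u_k$ of $\theta(f)$.

To find this point, let $K_0$ be a rational combination of indicators of unit cubes with $\int K_0g=\pa g(0)$ for all polynomials of degree less than $q$. Let $\Sigma_{k,i}$ be the sum of $K_0(X/b_k)$ over the first $i$ observations of $I_{k,0}$. By Taylor's formula, Bernstein's inequality and (H3), for $C_1$ large the event
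\[
\Omega_k'=\Big\{\max_i\big|\Sigma_{k,i}-i\,b_k^{d+|\alpha|}\theta(f)\big|\le C_1P_k\Big\}
\]
fails with probability at most $e^{-J''\lambda_{n_k}}$. As $\theta$ is bounded on $\F$, we have $|\Sigma_{k,i}|\le C_2P_k/u_k$ on $\Omega_k'$. The machine keeps $\Sigma_{k,i}$, clipped to this range. At the end of the slot it keeps only $\tilde\theta_k$, the multiple of $u_k$ nearest to $\Sigma_{k,i}/(i\,b_k^{d+|\alpha|})$. This pilot takes $O(1/u_k)$ values, and $|\tilde\theta_k-\theta(f)|\le C_3u_k$ on $\Omega'_k$.

During slot $I_{k,0}$ the machine also keeps $\tilde\theta_{k-1}$, but erases it as soon as
\[
\big|\Sigma_{k,i}-i\,b_k^{d+|\alpha|}\tilde\theta_{k-1}\big|>C_4P_k .
\]
The pair then has only $O(P_k/u_k)$ possible values at each time. For $C_4$ large, no erasure occurs on $\Omega'_{k-1}\cap\Omega'_k$.

In epoch $k+1$, output the point of \eqref{prog} nearest to the pilot in memory, or $0$ if there is none. If $H>2(C_3+\delta_2)$, this is the required point on $\Omega_k\cap\Omega_k'\cap\Omega_{k+1}'$. The number of states is $O(P_k/u_k)$ in slot $I_{k,0}$ and $O(P_k^m/u_k)$ in the other slots. Both are $O(v_n\lambda_n^mh_n^{-mq})$. $\square$

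\subsection{Proof of Proposition \ref{rate}}
\begin{itemize}
\item Let $g^*$ be the element of smallest norm in the $L^2$-closure of the convex set $\G$. A sequence of $\G$ that is bounded in $L^2$ has bounded $[g]_0$, so it has a subsequence converging locally in $C^{q-1}$. Hence $g^*\neq0$ and $J_\infty>0$.

For $A\in\A_m$ or $A\in\bar\A_\mu$, we have $\ip{AD_sg^*}{D_sg^*}\to0$ as $s\to0$. In the first case, $A$ is compact and $D_sg^*\to0$ weakly. In the second case, use density and the bound
\begin{equation}\label{small}
\ip{AD_sg}{D_sg}\le\mu s^{ad}\|\hat g\|_\infty^2 .
\end{equation}
So $Q(A,g^*)<\|g^*\|_2^2$. The supremum of $Q(\cdot,g^*)$ is attained, by weak compactness. Therefore $J_m<J_\infty$ and $\bar J_\mu<J_\infty$.

\item Let $\phi$ be a smooth, compactly supported probability density, and $\phi_k=k^d\phi(k\,\cdot)$. Define $A_k$ by $\ip{A_kg}{g}=\int_{\|z\|\le k}(\phi_k*g)^2$. It has finite trace and is dominated by the integrable multiplier $|\hat\phi_k|^2\le1$. Moreover
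\[
Q(A_k,g)=\int_0^1\int_{\|z\|\le ks^{-a}}(\phi_{ks^a}*g)^2\,dz\,ds .
\]
Suppose that $Q(A_k,g_k)\le c$ for all $k$, with $g_k\in\G$. Convolution by $\phi_{ks^a}$ tends to the identity on polynomials of degree less than $q$, uniformly in $s\in[\frac12,1]$. So $[g_k]_0$ is bounded, and a subsequence converges locally in $C^{q-1}$ to some $g$. Fatou's lemma gives $\|g\|_2^2\le c$. By Lemma \ref{cut} and the continuity of $J_\infty$ in $L$ (see the last item), $c\ge2MJ_\infty$. Hence $J_m$ and $\bar J_\mu$ tend to $J_\infty$.

\item The map $A\mapsto\inf_gQ(A,g)$ is concave. So $J_m$ and $\bar J_\mu$ are concave and nondecreasing in the real parameters $m,\mu\ge0$, and they vanish at $0$. A concave nondecreasing function that never reaches its limit is strictly increasing. By \eqref{small}, $\bar J_\mu\to0$ as $\mu\to0$. This proves (ii) and (iii).

\item Multiplying $L$ and $\delta$ by $t$ multiplies each rate by $t^2$. The substitution $g\mapsto t^qg(\cdot/t)$ shows that replacing $(\delta,\mu)$ by $(t^{q-|\alpha|}\delta,t^{-d}\mu)$ multiplies each rate by $t^{2q+d}$. With concavity in $\mu$, this gives joint continuity. Finally, multiplying $\delta$ alone by $t>1$ multiplies each rate by at least $t^2$. This proves (i). $\square$
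\end{itemize}

\section*{References}
{\small
\begin{description}
\item Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. \emph{Proc. 61st IEEE FOCS}.
\item Caffarelli, L. and Cabr\'e, X. (1995). \emph{Fully Nonlinear Elliptic Equations}. Amer. Math. Soc.
\item Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99.
\item Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. \emph{IEEE Trans. Inform. Theory} 40.
\item Korostelev, A. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38.
\item Korostelev, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. \emph{Ann. Statist.} 24.
\item Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5.
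\item Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \emph{J. Statist. Plann. Inference} 139.
\item Mokkadem, A., Pelletier, M. and Thiam, B. (2006). Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. \emph{Serdica Math. J.} 32.
\item Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
\item Smallwood, R. D. and Sondik, E. J. (1973). The optimal control of partially observable Markov processes over a finite horizon. \emph{Oper. Res.} 21.
\item Wang, Y. (2024). Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.
\item Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification. \emph{IEEE Trans. Inform. Theory} 15.
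\item Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
\item Yang, Y. and Yao, F. (2023). Online estimation for functional data. \emph{J. Amer. Statist. Assoc.} 118.
\item Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. \emph{Inf. Inference} 7.
\end{description}}

\end{document}
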